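# A SHARP SAMPLE THRESHOLD FOR SECOND-ORDER MULTIDIMENSIONAL ICA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine the sample size at which blind separation of large multidimensional components becomes possible. The data are Gaussian and piecewise stationary, with $m$ sensors and $Q$ domains. The source covariance matrices are random, with relative fluctuation $\varepsilon$, and we let $m\to\infty$ and $\varepsilon\to0$ at arbitrary rates. For two components of equal dimension, we prove a phase transition at

$$T_*=\frac{Q}{\sqrt{Q-1}-1}\cdot\frac{m}{\varepsilon^2}$$

samples. Below $T_*$, no blind estimator does better than chance. Above $T_*$, a polynomial-time method achieves partial separation for every invertible mixing matrix. The method works above $T_*$ for any number of components, in any fixed proportions. It also finds their number, and we compute the accuracy of its eigenvectors exactly. For $n$ equal components and many domains, exhaustive joint block diagonalization (JBD) needs only of order $T_*/\sqrt n$ samples, and this order is optimal.

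*Index Terms*— Multidimensional ICA, joint block diagonalization, identifiability, phase transition, random matrices

## 1. INTRODUCTION

In this paper, we study second-order multidimensional ICA (MICA) when the number of samples is too small for the errors to be small. We show that separation becomes possible abruptly, at a point that can be computed exactly.

Lahat, Cardoso and Messer [1] characterized local identifiability of the piecewise-stationary model through the invertibility of a Fisher information matrix. Related conditions appear in [2], and uniqueness holds generically when $Q>2$ [3]. These results concern exact covariance matrices. The error analysis of [4] and the JBD guarantees of [5, 6] need small perturbations. For scalar sources with well-spread variance profiles and fixed $Q\ge4$, Bi et al. [7] show that order $m$ samples are necessary and order $m^{(Q+1)/(Q-1)}$ are sufficient. Exact thresholds are known when several matrices carry related signals of fixed rank [8]. In our problem, both the hidden subspaces and the unknown source covariances have of order $m^2$ degrees of freedom. To our knowledge, no exact threshold was known for MICA or for noisy JBD.

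We treat JBD as a noncommutative form of community detection. The threshold is the counterpart of the Kesten–Stigum threshold for sparse graphs [9, 10, 11], and our method is inspired by the Bethe Hessian [12]. In Sec. 2 we reduce the data to $Q-1$ Gaussian matrices. In Sec. 3 we deform the Fisher matrix of [1] into an operator $\mathcal L$ and find its low spectrum, which leads to Theorem 1. This uses an exact factorization, the polynomial method of [13, 14], and an argument that identifies all the isolated eigenvectors. Sec. 4 proves the converse, Theorem 2, and states the result for many components. Sec. 5 discusses the results and their limits.

## 2. PROBLEM FORMULATION

We write $\dagger$ for the transpose or adjoint, $\tau=\frac1m\operatorname{tr}$, $\langle X,X'\rangle=\tau(X^\dagger X')$ and $\|X\|_2^2=\langle X,X\rangle$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A GOE($m$) matrix is symmetric, with independent centred Gaussian entries of variance $1/m$ above the diagonal and $2/m$ on it. "W.h.p." means with probability tending to one.

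As in [1], we observe $T=QN$ independent zero-mean Gaussian vectors $x=As$, with $N$ samples in each of $Q\ge2$ domains. The $m\times m$ matrix $A$ is unknown and invertible. In domain $q$, the covariance $R_S^{(q)}$ of $s$ is block diagonal with $n\ge2$ blocks. Their sizes are $m_i=\mu_id$, where the positive integers $\mu_i$ are fixed. Let $P_i$ be the coordinate projector on block $i$, and put $p_i=m_i/m$.

The source covariances are unknown and generic. Let $Z=\operatorname{bdiag}\{Z_1,\dots,Z_n\}$, with independent $Z_i\sim$ GOE($m_i$). We take

$$R_S^{(q)}=\exp(\varepsilon Z^{(q)}),\tag{1}$$

where the $Z^{(q)}$ are independent copies of $Z$. A baseline covariance common to all domains can be absorbed in $A$. Throughout, $n$ and $Q$ are fixed and

$$d\to\infty,\qquad\varepsilon\to0,\qquad N\varepsilon^2/m\to\rho\in(0,\infty).\tag{2}$$

No relation between $\varepsilon$ and $d$ is assumed. Define

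$$K=Q-1,\qquad\theta=\frac{\rho}{1+\rho},\qquad\lambda=K\theta^2 .$$

Then $\lambda>1$ exactly when $Q\ge3$ and $\lim T/T_*>1$.

An estimator returns a demixing matrix $B$ with any number of rows. Let $\Pi$ be the orthogonal projector on the row space of $BA$. The output $Bx$ captures the fraction $f_i=\operatorname{tr}(\Pi P_i)/m_i$ of component $i$. Let $\mathcal D=\operatorname{span}\{P_i\}$, and let $I,S_1,\dots,S_{n-1}$ be an orthonormal basis of $\mathcal D$. The *separation gain* is

$$\Gamma=4\sum_ip_i\big(f_i-\tau(\Pi)\big)^2=4\sum_{\alpha=1}^{n-1}\tau(\Pi S_\alpha)^2\in[0,1].\tag{3}$$

A uniformly random row space has $\Gamma\to0$. For two equal components, $\Gamma=1$ means that exactly one of them is extracted.

The problem is governed by the Gaussian matrix

$$Y=\sqrt\theta\,Z+\sqrt{1-\theta}\,G,\tag{4}$$

where $G\sim$ GOE($m$) is independent of $Z$. Indeed, by property (P3) of Appendix A, the sample covariances of the sources can be coupled to independent copies $Y^{(q)}$ of $Y$ so that, in operator norm,

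$$\bar R_S^{(q)}=I+\sigma\big(Y^{(q)}+o_P(1)\big),\qquad\sigma=\varepsilon/\sqrt\theta .$$

Let $\bar R_S$ and $\bar R_X$ be the averages over $q$ of the sample covariances of $s$ and $x$, and let $W=\bar R_X^{-1/2}$. Fix an orthogonal $Q\times Q$ matrix $(c_{kq})$ whose last row is constant. From the data we compute, for $k\le K$,

$$\widehat Y_k=\frac1{\hat\sigma}\sum_qc_{kq}W\bar R_X^{(q)}W,\qquad\hat\theta=1-\frac{m}{N\hat\sigma^2},$$

where $\hat\sigma>0$ is chosen so that $\sum_k\|\widehat Y_k\|_2^2=K$.

The matrix $O=WA\bar R_S^{1/2}$ is orthogonal. Also $\bar R_S=I+O_P(\varepsilon)$, $\|Y\|_2\to1$, and $\sum_qc_{kq}=0$ for $k\le K$. Hence $\hat\sigma/\sigma\to1$ in probability and

$$\|O^\dagger\widehat Y_kO-Y_k\|=o_P(1),\qquad\hat\theta=\theta+o_P(1),\tag{5}$$

where the $Y_k=\sum_qc_{kq}Y^{(q)}$ are independent copies of (4). These errors do not depend on $A$.

## 3. SPECTRUM OF $\mathcal L$

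In this section $\lambda>1$. Consider the self-adjoint operator on $m\times m$ matrices

$$\mathcal LX=\sum_{k=1}^K\Big[t^2(Y_k^2X+XY_k^2)-t(1+t^2)Y_kXY_k\Big]+(1-t^2)(1-Kt^2)X.\tag{6}$$

At $t=1$ it is the double commutator $\sum_k[Y_k,[Y_k,X]]$, of the kind used in [5]. In the noiseless case, its $(i,j)$ block is then proportional to the leading term in $\varepsilon$ of the Schur complement of the matrix in [1, Theorem 1]. We take instead

$$t=\frac1{K\theta},\qquad\text{and put}\quad\beta=(1-t)^2(1-t\sqrt K)^2 .\tag{7}$$

Note that $Kt^2=1/\lambda<1$.

### 3.1. The limit operator

For $D\in\mathcal D$ put $\eta(D)=\theta D+(1-\theta)\tau(D)I$. This is the transition operator of the reversible Markov chain on $\{1,\dots,n\}$ with transition probabilities $\theta\delta_{ij}+(1-\theta)p_j$. We use the associated Fock space [15],

$$\mathcal F=\bigoplus_{l\ge0}\ \bigoplus_{w\in\{1,\dots,K\}^l}L^2(i_0,\dots,i_l),$$

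where $(i_0,\dots,i_l)$ is a stationary trajectory of the chain. We call $l$ the degree. The degree-zero part is identified with $\mathcal D$, and $\Omega$ denotes its element $I$. The projector $P_i$ acts as multiplication by $1\{i_0=i\}$.

The operator $a_k$ prepends the letter $k$ to $w$ and extends the trajectory by one step to the left, leaving the function unchanged. The operator $b_k$ does the same on the right. Their adjoints delete that letter and take a conditional expectation, or give zero if the letter is absent. By the Markov property,

$$a_k^\dagger a_j=b_k^\dagger b_j=\delta_{kj},\qquad a_kb_j=b_ja_k,\qquad a_k^\dagger b_j=b_ja_k^\dagger+\delta_{kj}\mathcal E,\tag{8}$$

where $\mathcal E$ equals $\eta$ on $\mathcal D$ and vanishes on $\mathcal D^\perp$.

Put $x_k=a_k+a_k^\dagger$ and $y_k=b_k+b_k^\dagger$. The vector $P_{i_0}x_{k_1}P_{i_1}\cdots x_{k_l}P_{i_l}\Omega$ is the indicator of one word and one trajectory, plus terms of lower degree. Every trajectory has positive probability. So these vectors, for $l\le r$, form a basis of the space $\mathcal F_r$ of vectors of degree at most $r$.

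Send each basis vector to the monomial $P_{i_0}Y_{k_1}\cdots Y_{k_l}P_{i_l}$, and denote the resulting linear map by $f\mapsto f(Y)$. By (P1) and (P2), for fixed $r$ and uniformly over unit vectors $f,g\in\mathcal F_r$,

$$\langle f(Y),g(Y)\rangle=\langle f,g\rangle+o_P(1),\qquad\|f(Y)\|\le C_r\ \text{ w.h.p.}\tag{9}$$

Left multiplication by $Y_k$ corresponds to $x_k$. Right multiplication corresponds to $y_k$, because $y_k\Omega=x_k\Omega$ and $y_k$ commutes with every $x_j$ and $P_i$. Thus $\mathcal L(f(Y))=(\mathcal L_\infty f)(Y)$, where

$$\mathcal L_\infty=\sum_k\big[t^2(x_k^2+y_k^2)-t(1+t^2)x_ky_k\big]+(1-t^2)(1-Kt^2).$$

**Lemma 1.** *For any operators satisfying (8) with $\mathcal E=\mathcal E^\dagger$, put*

$$\mathcal C=\sum_ka_kb_k,\qquad\mathcal M=\sum_k(a_kb_k^\dagger+b_ka_k^\dagger),\qquad\mathcal P=\sum_k(a_ka_k^\dagger+b_kb_k^\dagger),$$

*and $\mathcal N=1-t^2-t\mathcal M+t^2\mathcal P$. Then*

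$$\mathcal L_\infty=(1-t\mathcal C)^\dagger\mathcal N(1-t\mathcal C)-Kt(1-t^2)\mathcal E,\tag{10}$$

*and the first term is at least $\beta$.*

*Proof.* Let $\mathcal V=\sum_k(a_k^2+b_k^2)$. From (8),

$$\mathcal C^\dagger\mathcal C=K,\qquad\mathcal{PC}=2\mathcal C,\qquad\mathcal{MC}=\mathcal V,\qquad\mathcal C^\dagger\mathcal V=\mathcal M+2K\mathcal E,$$

$$\sum_kx_ky_k=\mathcal C+\mathcal C^\dagger+\mathcal M+K\mathcal E,\qquad\sum_k(x_k^2+y_k^2)=\mathcal V+\mathcal V^\dagger+\mathcal P+2K.$$

Both sides of (10) therefore equal

$$t^2(\mathcal V+\mathcal V^\dagger+\mathcal P)-t(1+t^2)(\mathcal C+\mathcal C^\dagger+\mathcal M+K\mathcal E)+1-t^2+Kt^2+Kt^4.$$

Next, $\mathcal P\le2$ and $\mathcal P-\mathcal M=\sum_k(a_k-b_k)(a_k-b_k)^\dagger\ge0$. Hence

$$\mathcal N=(1-t)^2+t(\mathcal P-\mathcal M)+t(1-t)(2-\mathcal P)\ge(1-t)^2 .$$

Since $\|\mathcal C\|=\sqrt K$, the bound follows. ∎

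We apply the lemma twice. First, the map $X\mapsto uXv$ has trace $\operatorname{tr}u\operatorname{tr}v$. The limiting eigenvalue distribution $\nu$ of $\mathcal L$ is therefore the spectral measure, at $\Omega\otimes\Omega$, of the operator built from $a_k\otimes1$ and $1\otimes b_k$. These satisfy (8) with $\mathcal E=0$, so

$$\operatorname{supp}\nu\subset[\beta,\infty).\tag{11}$$

Second, on $\mathcal F$ the operator $\mathcal E$ has rank $n$. So the spectrum of $\mathcal L_\infty$ below $\beta$ consists of at most $n$ eigenvalues. For $D\in\mathcal D$, (10) gives

$$\mathcal L_\infty(1-t\mathcal C)^{-1}D=(1-t^2)\big(D-\eta(D)/\theta\big).$$

With $D=I$, the quadratic form takes the value $(1-t^2)(1-1/\theta)<0$, so there is an eigenvalue $\ell_-<0$. With $D=S_\alpha$ we obtain the null vectors

$$e_\alpha=\sqrt{1-1/\lambda}\,\sum_{j\ge0}t^j\mathcal C^jS_\alpha,\qquad\alpha=1,\dots,n-1.\tag{12}$$

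They are orthonormal, since the terms have distinct degrees and $\mathcal C^\dagger\mathcal C=K$. This accounts for all $n$ eigenvalues.

### 3.2. Finite dimension

The space of matrices has dimension $m^2$, and (9) describes only a bounded-dimensional part of it. The next lemma shows that the remainder contributes no low eigenvectors. Its proof is in Appendix B.

**Lemma 2.** *Let $0<\beta'<\beta$, and let $\mathcal X$ be the spectral subspace of $\mathcal L$ for $(-\infty,\beta']$. For every $\delta>0$ there is an $r$ with the following property. For all large $m$, with probability at least $1-\delta$, every unit vector of $\mathcal X$ is within $\|\cdot\|_2$-distance $\delta$ of $\{f(Y):f\in\mathcal F_r\}$.*

**Proposition 1.** *The eigenvalues $\ell_1\le\ell_2\le\cdots$ of $\mathcal L$ satisfy*

$$\ell_1=\ell_-+o_P(1),\qquad\ell_2,\dots,\ell_n=o_P(1),\qquad\ell_{n+1}\ge\beta-o_P(1).$$

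*Orthonormal eigenvectors $X_2,\dots,X_n$ are symmetric w.h.p., and all singular values of the matrix $(\langle X_j,S_\alpha\rangle)$ tend to $\sqrt{1-1/\lambda}$ in probability.*

*Proof.* Work on the event of Lemma 2, and suppose that $\dim\mathcal X>n$. Then $\mathcal X$ contains a unit vector $X\perp\mathcal D$. Choose $f\in\mathcal F_r$ with $\|X-f(Y)\|_2\le\delta$. By (9), w.h.p. $\|f\|=1+O(\delta)$ and the degree-zero part of $f$ has norm $O(\delta)$. Since $\|\mathcal L\|$ is bounded w.h.p., Lemma 1 gives

$$\beta'\ge\langle X,\mathcal LX\rangle\ge\beta-O(\delta)-o_P(1),$$

where the implied constant does not depend on $r$. This is false for small $\delta$. As $\delta$ and $\beta'$ are arbitrary, $\ell_{n+1}\ge\beta-o_P(1)$.

Now truncate the $n$ low eigenvectors of $\mathcal L_\infty$ at degree $r$ and evaluate them at $Y$. By (9) we obtain nearly orthonormal approximate eigenvectors of $\mathcal L$, with errors that vanish as $m\to\infty$ and then $r\to\infty$. This locates $\ell_1,\dots,\ell_n$. By the spectral gaps,

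$$\operatorname{span}\{X_2,\dots,X_n\}\ \text{ approaches the span of the truncated }e_\alpha(Y)\tag{13}$$

in the same double limit. The singular values follow from (12).

Finally, $\mathcal L$ commutes with transposition, so this span is invariant under it. W.h.p. it contains no nonzero matrix orthogonal to $\mathcal D$, and hence no nonzero antisymmetric matrix. ∎

### 3.3. Separation

The following method runs in polynomial time and is given none of $n$, $m_i$ and $\varepsilon$.

1. Form (6) and (7) from $\widehat Y_k$ and $\hat\theta$, obtaining $\widehat{\mathcal L}$, $\hat t$ and $\hat\beta$. Let $\hat n$ be the number of eigenvalues below $\hat\beta/2$. Let $X_1,X_2,\dots$ be orthonormal eigenvectors, in increasing order of eigenvalue.
2. Let $X^L$ be $X_2$ with its eigenvalues clipped to $[-L,L]$. Take the least $L\ge1$ for which $\|X_2-X^L\|_2\le\frac12(1-K\hat t^2)^{1/2}$.
3. Keep each vector of an orthonormal eigenbasis of $X^L$ independently, with probability $(1+\xi/L)/2$, where $\xi$ is its eigenvalue. Let $\widehat\Pi$ be the projector on the vectors kept. Return $B=\widehat\Pi W$.

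If a step is undefined, the output is arbitrary.

**Theorem 1.** *Let $\lambda>1$. For any $n$ and $\mu_1,\dots,\mu_n$, and any invertible $A$:*

1. *$\hat n=n$ w.h.p.*
2. *All singular values of $(\langle X_j,OS_\alpha O^\dagger\rangle)_{2\le j\le n,\ \alpha<n}$ tend to $\sqrt{1-1/\lambda}$ in probability.*
3. *$\Gamma\ge c$ w.h.p., where $c>0$ depends only on $Q$, $\rho$ and the $\mu_i$.*

*Proof.* Conjugate all matrices by $O$. By (5), $\|\widehat{\mathcal L}-\mathcal L\|=o_P(1)$. Because of the spectral gaps, Proposition 1 and (13) also hold for $\widehat{\mathcal L}$. This gives the first two claims.

Put $\gamma=\sqrt{1-1/\lambda}$. There is a traceless unit $S\in\mathcal D$ with $\langle X_2,S\rangle=\gamma+o_P(1)$. By (9) and (13), $X_2$ is w.h.p. within $\gamma/4$ of a matrix of bounded operator norm. Clipping is the nearest-point map onto an operator-norm ball, so $L$ is w.h.p. at most a constant $L_0$.

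Given the data, $\tau(\widehat\Pi S)$ has variance $O(1/m)$ and mean

$$\frac{\langle X^L,S\rangle}{2L}\ge\frac{\gamma}{4L_0}-o_P(1).$$

In these coordinates, the row space of $BA$ is $\bar R_S^{-1/2}\operatorname{range}\widehat\Pi$. Thus $\|\Pi-\widehat\Pi\|=O_P(\varepsilon)$. Since $\Gamma\ge4\tau(\Pi S)^2$, the third claim follows. ∎

## 4. IMPOSSIBILITY BELOW THE THRESHOLD

In this section the blocks have equal size. An estimator may be randomized, may use unlimited time, and may know $n$ and $\varepsilon$. By sufficiency, we may take it to be a function of the $\bar R_X^{(q)}$. We draw the mixing matrix as

$$A=(I+\varepsilon\Lambda G_0)^{1/2}U.\tag{14}$$

Here $U$ is Haar orthogonal, $G_0$ is an independent GOE($m$) matrix conditioned on $\|G_0\|\le3$, and $\Lambda$ is a large constant. We also condition on $\|Z^{(q)}\|\le3$ for all $q$. By (P1), this changes $\mathbb E\Gamma$ by an exponentially small amount.

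Let $\widehat\Pi$ project on the row space of $B$. Then $\Pi=U^\dagger\widehat\Pi U+O(\varepsilon)$, so

$$\Gamma=\sum_\alpha u_\alpha^2+O(\varepsilon),\qquad u_\alpha=\langle2\widehat\Pi-I,\,US_\alpha U^\dagger\rangle.\tag{15}$$

We compare the data with the Gaussian model

$$\bar R_X^{(q)}=I+\varepsilon\Lambda G_0+\varepsilon UZ^{(q)}U^\dagger+\sqrt{m/N}\,G^{(q)}.\tag{16}$$

In (16) nothing is conditioned, and the $G^{(q)}$ are independent GOE($m$) matrices. The estimator is extended arbitrarily to indefinite inputs. By (P4) and the chain rule, the Kullback–Leibler divergence of the true joint law of $(U,G_0,Z^{(q)},\bar R_X^{(q)})_q$ from that under (16) is $O(\varepsilon m^2+m)$. The conditioning contributes $O(1)$ to it.

Under (16), given $U$, the $Q$ matrices $\sum_qc_{kq}(\bar R_X^{(q)}-I)$ are independent. Up to a scale factor, the $k$th is distributed as $UYU^\dagger$, with a parameter $\theta_k$ in (4). Only the last one involves $G_0$, so

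$$\theta_k\to\theta\quad(k\le K),\qquad\theta_Q\le\Lambda^{-2}.$$

On symmetric matrices, the covariance of $UYU^\dagger$ relative to the GOE is $1+\theta_k\mathcal S_U$, where

$$\mathcal S_UX=\sum_\alpha(US_\alpha U^\dagger)X(US_\alpha U^\dagger).$$

Indeed, $\mathcal S_IX=n\sum_iP_iXP_i-X$. Assume that $(n-1)\theta_k$ stays below a constant less than one, and put $w_l=\sum_k\theta_k^{2l}$.

Let $L_U$ be the likelihood ratio of the $Q$ rescaled matrices against independent GOE matrices, and let $\mathbb E_0$ be expectation under the latter. A Gaussian integral gives

$$\mathbb E_0[L_UL_{U'}]=\prod_k\det(1-\theta_k^2\mathcal S_U\mathcal S_{U'})^{-1/2}=\exp\Big(\sum_{l\ge1}\frac{w_l}{4l}\sum_{V\in\mathcal W_l}(\operatorname{tr}V)^2+O(m)\Big).\tag{17}$$

Here $\mathcal W_l$ is the list of the $(n-1)^{2l}$ products of $l$ factors of the form $(US_\alpha U^\dagger)(U'S_{\alpha'}U'^\dagger)$. For the second equality, expand the logarithm. The map $X\mapsto VXV^\dagger$ has trace $\frac12[(\operatorname{tr}V)^2+\operatorname{tr}V^2]$ on symmetric matrices. Since $\sum_\alpha S_\alpha^2=(n-1)I$, we have $\sum_V|\operatorname{tr}V^2|\le\sum_V\|V\|_F^2=m(n-1)^{2l}$, which gives the $O(m)$ term.

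We pass from this second moment to estimation, in the spirit of [16]. Fix $\alpha$, and write $u=u_\alpha$ and $S_U=US_\alpha U^\dagger$. For independent Haar matrices $U,U'$ and $\zeta>0$, put

$$v=\langle S_U,S_{U'}\rangle,\qquad\Psi=\mathbb E_{U,U'}\big[\mathbb E_0[L_UL_{U'}]\,e^{\zeta v^2}\big].$$

The matrix $2\widehat\Pi-I$ is a unit vector. Under (16), Cauchy–Schwarz therefore gives

$$\mathbb Eu^{4j}=\mathbb E_0\big\langle(2\widehat\Pi-I)^{\otimes4j},\,\mathbb E_U[L_US_U^{\otimes4j}]\big\rangle\le\Big(\mathbb E_{U,U'}\big[\mathbb E_0[L_UL_{U'}]\,v^{4j}\big]\Big)^{1/2}\le\frac{2^jj!}{\zeta^j}\sqrt\Psi .$$

The last step uses $v^{4j}\le(2j)!\,\zeta^{-2j}e^{\zeta v^2}$ and $(2j)!\le4^j(j!)^2$. Summing over $j$ gives $\mathbb Ee^{\zeta u^4/4}\le2\sqrt\Psi$. The entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^F$ now yields, for the true data,

$$\mathbb Eu^4\le\frac C\zeta\big(\varepsilon m^2+m+\log\Psi\big).\tag{18}$$

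It remains to bound $\Psi$. For two components this can be done without loss in the threshold.

**Theorem 2.** *Let $n=2$, $m_1=m_2$ and $\lambda<1$. If $A$ is drawn from (14) with $\Lambda$ large enough, then every estimator satisfies*

$$\mathbb E\Gamma\le C\Big(\varepsilon+\frac{\log m}m\Big)^{1/2}\longrightarrow0$$

*along (2). In particular, no estimator has a gain bounded away from zero for all $A$.*

*Proof.* Write $m=2d$. Choose $\Lambda$ and $\kappa>0$ so that eventually $w_1\le1-2\kappa$, and take $\zeta=\kappa m^2/4$.

The matrices $S_U$ and $S_{U'}$ are reflections, and $\mathcal W_l=\{V^l\}$ with $V=S_US_{U'}$. The eigenvalues of $V$ are $e^{\pm\mathrm i\phi_j}$, $j\le d$, where the $\phi_j/2$ are the principal angles between two independent uniform $d$-planes. Their squared cosines have the Jacobi law [17]. Equivalently, with respect to the uniform law on $[0,\pi]^d$, the density of $\phi$ is proportional to

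$$\Delta(\phi)=\prod_{i<j}|2\cos\phi_i-2\cos\phi_j|=\prod_{i<j}\prod_\pm|1-e^{\mathrm i(\phi_i\pm\phi_j)}|.$$

The function $\log\Delta$ has mean zero under the uniform law. By Jensen's inequality the normalizing constant is at least one, so the density is at most $\Delta$.

Put $s=1-1/d$, and use

$$|1-e^{\mathrm i\psi}|\le s^{-1/2}|1-se^{\mathrm i\psi}|,\qquad\log|1-se^{\mathrm i\psi}|=-\sum_{l\ge1}\frac{s^l}l\cos l\psi .$$

Complete the sum over $i<j$ to half the sum over all $(i,j)$. Each diagonal factor is at least $1-s$. Since $\operatorname{tr}V^l=2\sum_j\cos l\phi_j$, we obtain

$$\log\Delta\le\frac d2+d\log d-\sum_{l\ge1}\frac{s^l}{4l}(\operatorname{tr}V^l)^2 .\tag{19}$$

We have $\zeta v^2=\frac\kappa4(\operatorname{tr}V)^2$. For large $d$, $w_1+\kappa\le s$ and $w_l\le w_1^l\le s^l$. Thus (19) cancels the quadratic terms in $\Psi$ for every $l$, and $\log\Psi\le Cm\log m$. Equations (18) and (15) finish the proof. ∎

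This comparison, one Fourier mode at a time, is the mechanism of the Hagedorn transition in large-$N$ gauge theory [18]. It cannot extend to all $n$, as the following theorem shows. Its proof is in Appendix C.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for $n$ components of equal size and $\theta\le1/(2n)$.*

1. *If $\lambda\le c_0/n$, then $\mathbb E\Gamma\to0$ for every estimator, under (14) with $\Lambda$ large.*
2. *If $\lambda\ge C_0/n$, then for every $A$, globally optimal least-squares orthogonal JBD of the $\widehat Y_k$ returns $n$ blocks whose gains sum to at least one, w.h.p.*

## 5. DISCUSSION

Theorems 1 and 2 locate the onset of identifiability for two equal components, and show that unlimited computation does not move it. The condition $Q>2$ of [1, 3] reappears as the endpoint $\theta=1$ of $(Q-1)\theta^2>1$. The factor $Q/(\sqrt{Q-1}-1)$ is infinite at $Q=2$ and about $7.24$ at $Q=3$. It is smallest at $Q=7$, where it is about $4.83$.

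The proofs also apply directly to orthogonal JBD with additive noise, in which one observes $UY_kU^\dagger$ for $k\le K$. For two equal blocks the threshold is then $K\theta^2=1$, and no small parameter is involved.

Several questions remain open. We do not treat the point $\lambda=1$. Since $\varepsilon$ may decay arbitrarily slowly, $T/m$ may grow arbitrarily slowly, but we do not find the exact threshold at fixed $\varepsilon$. Nor do we find the exact statistical threshold for unequal sizes or for $n\ge3$. For many components, Theorem 3 exhibits a range $C_0/n\le\lambda<1$ in which separation is possible but the series (12) diverges. We do not know whether a polynomial-time method succeeds there.

## A. RANDOM MATRIX PROPERTIES

**(P1) Norms.** A GOE($m$) matrix satisfies $\mathbb P(\|G\|>2+u)\le2e^{-mu^2/4}$. A complex (GUE) matrix satisfies a bound of the same form with other absolute constants [19, 20].

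**(P2) Freeness.** Independent GOE matrices and the $P_i$ are asymptotically free [20, Sec. 5.4]. Thus the normalized trace of a word in the $Y_k$ and $P_i$ converges, in probability and in every $L^p$, to a sum over noncrossing pairings of equal letters. Each pairing is evaluated by repeatedly replacing an innermost $Y_kDY_k$ by $\eta(D)$. The quantity $\langle\Omega,\,\cdot\,\Omega\rangle$ for the same word in $x_k$ and $P_i$ obeys the same rule, because $a_k^\dagger Da_j=\delta_{kj}\eta(D)$ and $a_k^\dagger$ vanishes on $\mathcal D$; see [15]. Also, $\mathcal D$ and its conjugate by a Haar orthogonal matrix are asymptotically free [21].

**(P3) Coupling.** Let $\bar R$ be the sample covariance of $N$ standard Gaussian vectors, with $m/N\to0$. Then $\sqrt{N/m}\,(\bar R-I)$ can be coupled to a GOE matrix within $o_P(1)$ in operator norm.

Indeed, both matrices obey the semicircle law [22] and have norm at most $2+o_P(1)$ [19]. Their ordered eigenvalues are therefore uniformly close. Both laws are orthogonally invariant, so we may give them the same Haar eigenvectors. In Sec. 2 we apply this to $\bar R_S^{(q)}=e^{\varepsilon Z^{(q)}/2}\bar Re^{\varepsilon Z^{(q)}/2}$.

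**(P4) Divergence.** Assume (2), $\|R-I\|=O(\varepsilon)$ and $\|R-R_0\|=O(\varepsilon^2)$. Let $\bar R$ be the sample covariance of $N$ Gaussian vectors with covariance $R$. Then the divergence of $\bar R$ from $R_0+\sqrt{m/N}\,G$ is $O(\varepsilon m^2+m)$.

To see this, put $g_i=(N-i+1)/2$. In terms of the gamma and digamma functions, the Wishart entropy of $\bar R$ is

$$\frac{m+1}2\log\det\frac{2R}N+\frac{m(m-1)}4\log\pi+\sum_{i=1}^m\Big[\log\Gamma(g_i)-\frac{N-m-1}2\psi(g_i)+\frac N2\Big].$$

By Stirling's formula, the $i$th bracket is $\frac{m+1-i}2\log g_i+\frac{i-1}2+O(1)$. The entropy is therefore

$$\frac{m(m+1)}4\log\frac{2\pi e}N+\frac{m+1}2\log\det R+O(m^3/N+m).$$

The negative Gaussian log-density is $\frac N4\|\bar R-R_0\|_F^2+\frac{m(m+1)}4\log\frac{2\pi}N+O(m)$. Moreover,

$$N\,\mathbb E\|\bar R-R_0\|_F^2=(\operatorname{tr}R)^2+\operatorname{tr}R^2+N\|R-R_0\|_F^2=m(m+1)+O(\varepsilon m^2).$$

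Subtracting the entropy gives the claim.

## B. EIGENVECTORS OF $\mathcal L$ BELOW $\beta$

We prove Lemma 2. Fix a smooth $h:\mathbb R\to[0,1]$ that equals one on $(-\infty,\beta']$ and zero on $[\beta,\infty)$. Put $H=h(\mathcal L)$, and let $\operatorname{Tr}$ be the trace on the $m^2$-dimensional space of matrices. We first show that

$$\mathbb E\operatorname{Tr}H=O(1).\tag{20}$$

This step adapts the polynomial method of [13] and the use of real–symplectic duality in [14].

### B.1. The number of low eigenvalues

Let $\Xi$ be a GUE matrix with entry variance $1/m$. Put $M^\flat=JM^TJ^{-1}$ and $G=(\Xi+\Xi^\flat)/\sqrt2$. We use two choices of $J$:

- $J=I$, which gives the GOE. We set $z=1/m$.
- For even $d$, $J$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. We set $z=-1/m$.

In both cases $\flat$ reverses products and fixes $G$ and the $P_i$. With independent copies $G_k,G_k'$ of $G$, define

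$$Y_k=\sqrt{1-\theta}\,G_k+\sum_i\sqrt{\theta/p_i}\,P_iG_k'P_i,$$

and let (6) act on complex matrices. It is self-adjoint. The first case is our model.

The covariance $\mathbb E\,\Xi_{ab}\Xi_{cd}=\delta_{ad}\delta_{bc}/m$ gives, in both cases and for fixed $M,M'$,

$$\mathbb E[GMG]=\tau(M)I+zM^\flat,\qquad\mathbb E[\tau(GM)\tau(GM')]=z^2\tau(MM'+MM'^\flat).$$

Apply Gaussian integration by parts to a product of normalized traces of words. Each step removes two Gaussian letters and introduces a factor $1$, $z$ or $z^2$. The expectation is thus a polynomial in $z$, the same in both cases, whose degree is at most the number of Gaussian letters.

By (P1), choose $L$ so that $\mathbb P(\|\mathcal L\|>Lu)\le e^{-2mu}$ for $u\ge1$ in both cases. Then

$$\mathbb E\big[e^{m\|\mathcal L\|/L};\ \|\mathcal L\|>L\big]\le2e^{-m}.\tag{21}$$

For the Chebyshev polynomial $T_j$, write $m^{-2}\mathbb E\operatorname{Tr}T_j(\mathcal L/L)=\Phi_j(z)$, where $\deg\Phi_j\le2j$. We have $|T_j|\le1$ on $[-1,1]$ and $|T_j(y)|\le e^{j|y|}$ everywhere. So (21) gives $|\Phi_j(\pm1/m)|\le2$ whenever $m\ge j$ is a multiple of $m_*=2\sum_i\mu_i$.

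Let $j\ge1$ and $j_0=8j^2$, and let $M_j$ be the maximum of $|\Phi_j|$ on $[0,1/(m_*j_0)]$. Markov's polynomial inequality bounds $|\Phi_j'|$ there by $m_*j_0^2M_j$. The points $1/(m_*i)$, $i\ge j_0$, have gaps at most $1/(m_*j_0^2)$. Hence $M_j\le2+M_j/2$, that is, $M_j\le4$. The same holds on the reflected interval. Applying Markov's inequality once and twice,

$$|\Phi_j'(0)|\le Cj^4,\qquad|\Phi_j(z)-\Phi_j(0)-z\Phi_j'(0)|\le Cj^8z^2\quad\text{for }|z|\le\frac1{8m_*j^2}.\tag{22}$$

Expand $h(y)=\sum_jh_jT_j(y/L)$ on $[-L,L]$. The $h_j$ decay faster than any power of $j$. Truncate at $j\le\sqrt{m/(8m_*)}$. By this decay and (21), the truncation changes $m^{-2}\mathbb E\operatorname{Tr}H$ by $O(m^{-2})$. Therefore (22) gives

$$m^{-2}\,\mathbb E\operatorname{Tr}H=\int h\,d\nu+z\sum_jh_j\Phi_j'(0)+O(m^{-2}).$$

The integral vanishes by (11). The left side is nonnegative for both signs of $z$, so the coefficient of $z$ vanishes as well. This proves (20).

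### B.2. Approximation by polynomials

We return to the real model. Let $H=\sum_jH_j$ be the Hermite expansion of $H$ in the entries of $Y=(Y_k)$. Let $\widetilde Y$ be an independent copy of $Y$, and let $H'$ be computed from $e^{-1/r}Y+\sqrt{1-e^{-2/r}}\,\widetilde Y$. As in the theory of noise stability,

$$\mathbb E\|H-H'\|_F^2=2\sum_j(1-e^{-j/r})\,\mathbb E\|H_j\|_F^2\ge\mathbb E\|H-H_{\le r}\|_F^2 .$$

Since $H$ and $H'$ are positive semidefinite,

$$\|H-H'\|_F^2\le\|H-H'\|\,(\operatorname{Tr}H+\operatorname{Tr}H').$$

Outside an event of exponentially small probability, the two versions of $\mathcal L$ are bounded and differ by $O(r^{-1/2})$ in norm. Approximating $h$ uniformly by polynomials shows that then $\|H-H'\|\le\omega_r$, where $\omega_r\to0$ does not depend on $m$. The exceptional event contributes $O(m^2e^{-cm})$. By (20),

$$\lim_{r\to\infty}\limsup_{m\to\infty}\mathbb E\|H-H_{\le r}\|_F^2=0.\tag{23}$$

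The group $\mathrm O(m_1)\times\dots\times\mathrm O(m_n)$ preserves the law of $Y$. Hence $\langle X',H_{\le r}X\rangle$ is an invariant polynomial in $(X,X',Y)$. By the first fundamental theorem for orthogonal groups [23], it is a combination of products of traces of words in these matrices, their transposes and the $P_i$. The matrices $X$ and $X'$ occur either in different traces or in the same one. So $H_{\le r}=F_1+F_2$, with

$$F_1X=\sum_{u,v}c_{uv}\,u\,\langle v,X\rangle,\qquad F_2X=\sum_{u,v}\big(c'_{uv}\,uXv+c''_{uv}\,uX^\dagger v\big).$$

Here $u$ and $v$ run over the monomials of Sec. 3.1 of degree at most $r$. The coefficients are scalars that may depend on $Y$ and $m$.

We claim that $\|F_2\|=o_P(1)$. The Frobenius inner product of $X\mapsto uXv$ and $X\mapsto u'Xv'$ is $m^2\langle u,u'\rangle\langle v,v'\rangle$. The same holds for two maps of the transposed type. For one map of each type, the inner product is a single trace, which is $O(m)$ w.h.p. By (9), the Gram matrix of these maps, divided by $m^2$, has a positive-definite limit. Their operator norms are bounded, so w.h.p.

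$$\|F_2\|\le C_r\|F_2\|_F/m.$$

The rank of $F_1$ is bounded. The Frobenius inner product of $F_1$ and $F_2$ is therefore at most $C_r'\|F_1\|_F\|F_2\|_F/m$ in absolute value. Hence w.h.p. $\|F_2\|_F\le2\|H_{\le r}\|_F$. This is $O_P(1)$, since $\mathbb E\|H_{\le r}\|_F^2\le\mathbb E\operatorname{Tr}H$. The claim follows.

Every unit $X\in\mathcal X$ satisfies $HX=X$. Thus

$$\|X-F_1X\|_2\le\|H-H_{\le r}\|_F+o_P(1),$$

and $F_1X=f(Y)$ for some $f\in\mathcal F_r$. Lemma 2 follows from (23). ∎

## C. MANY COMPONENTS

*Proof of Theorem 3, part 1.* Choose $\Lambda$ so that eventually $\lambda/2\le w_1\le2\lambda$ and $(n-1)\theta_k\le1/2$. In (17) we may take $U=I$ and $U'$ uniform on $\mathrm{SO}(m)$. Primes denote conjugation by $U'$. Put

$$g(U')^2=\sum_l\frac{w_l}l\sum_{V\in\mathcal W_l}(\operatorname{tr}V)^2.$$

The $\sqrt nP_i$ form an orthonormal basis of $\mathcal D$. For any matrix $F$, it follows that

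$$\sum_{\alpha,\alpha'}\big(\operatorname{tr}S_\alpha S'_{\alpha'}F\big)^2\le n^2\sum_{i,j}\big(\operatorname{tr}P_iP_j'F\big)^2\le n^2\sum_{i,j}\frac mn\|P_j'FP_i\|_F^2=nm\|F\|_F^2 .$$

The same bound holds with the two families interchanged.

Differentiate $\operatorname{tr}V$ along $e^{sM}U'$, with $M$ antisymmetric. This gives $2l$ terms $\pm\operatorname{tr}(\widetilde VM)$, where $\widetilde V$ is a cyclic shift of $V$. Apply the last bound to the first two letters of $\widetilde V$, and $\sum_\alpha S_\alpha^2=(n-1)I$ to the others. Each of the $2l$ terms, as a vector indexed by $V$, has squared norm at most $nm(n-1)^{2l-2}\|M\|_F^2$. So the squared Lipschitz constant of $g$ is at most

$$4nm\sum_ll\,w_l(n-1)^{2l-2}\le8nmw_1 .$$

Concentration on $\mathrm{SO}(m)$ [20, Sec. 4.4] gives $\mathbb P(g>\mathbb Eg+u)\le2e^{-cu^2/(nw_1)}$. If $c_0$ is small, then $\mathbb Ee^{g^2}\le Ce^{2(\mathbb Eg)^2}$. By (P2), each $\tau(V)$ tends to zero. Since $\sum_V\tau(V)^2\le(n-1)^{2l}$, dominated convergence gives $\mathbb Eg^2=o(m^2)$.

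Take $\zeta=w_1m^2/4$, so that $\zeta v^2\le g^2/4$. Then $\log\Psi=o(m^2)$, and (18) and (15) give $\mathbb E\Gamma\to0$. ∎

*Proof of part 2.* Least-squares JBD maximizes $\sum_k\langle\widehat Y_k,\mathcal S_U\widehat Y_k\rangle$ over orthogonal $U$, and returns the demixers $UP_iU^\dagger W$. After conjugation by $O$, (5) shows that this criterion is uniformly within $o_P(1)$ of $F(U)=\sum_k\langle Y_k,\mathcal S_UY_k\rangle$. From the covariance of $Y_k$,

$$\mathbb EF(U)=K\theta\,\omega(U)+O(1/m),\qquad\omega(U)=\sum_{\alpha,\alpha'}\langle S_\alpha,US_{\alpha'}U^\dagger\rangle^2,\qquad\omega(I)=n-1 .$$

The operator $\mathcal S_U-\mathcal S_{U'}$ has norm at most $4n\|U-U'\|$ and rank at most $2m^2/n$. Also $\|1+\theta\mathcal S_I\|\le2$. By the Hanson–Wright inequality, with probability at least $1-2e^{-u}$ the centred increment of $F$ between $U$ and $U'$ is at most

$$C\|U-U'\|\Big(\frac{\sqrt{Knu}}m+\frac{nu}{m^2}\Big)$$

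in absolute value. The orthogonal group has operator-norm $\delta$-nets of size $(3/\delta)^{m^2}$. Chaining [24, Theorem 3.5] therefore bounds all centred increments by $C'(\sqrt{Kn}+n)$ w.h.p., where $C'$ is absolute.

Now $K=\lambda/\theta^2\ge4C_0n$ and $K\theta(n-1)\ge\frac12\sqrt{C_0Kn}$. If $C_0$ is large, every maximizer has $\omega(U)\ge0.6(n-1)$ w.h.p. By (3), the $n$ gains sum to $4\omega(U)/n+o_P(1)\ge1.2-o_P(1)$. ∎

## D. REFERENCES

[1] D. Lahat, J.-F. Cardoso, and H. Messer, "Identifiability of second-order multidimensional ICA," in *Proc. EUSIPCO*, 2012.

[2] H. W. Gutch, T. Maehara, and F. J. Theis, "Second order subspace analysis and simple decompositions," in *Proc. LVA/ICA*, 2010.

[3] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms. Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[4] D. Lahat, J.-F. Cardoso, and H. Messer, "Second-order multidimensional ICA: Performance analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

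[5] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 32, 2011.

[6] Y. Cai and P. Li, "Identification of matrix joint block diagonalization," arXiv:2011.01111.

[7] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, and V. D. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228.

[8] X. Yang, S. Sen, and Y. M. Lu, "Sharp spectral thresholds for multi-view spiked Wigner models," arXiv:2605.19894.

[9] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, "Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications," *Phys. Rev. E*, vol. 84, 2011.

[10] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, vol. 162, 2015; "A proof of the block model threshold conjecture," *Combinatorica*, vol. 38, 2018.

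[11] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," in *Proc. STOC*, 2014.

[12] A. Saade, F. Krzakala, and L. Zdeborová, "Spectral clustering of graphs with the Bethe Hessian," in *Proc. NIPS*, 2014.

[13] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.

[14] C.-F. Chen, J. Garza-Vargas, and R. van Handel, "A new approach to strong convergence II. The classical ensembles," arXiv:2412.00593.

[15] D. Shlyakhtenko, "A-valued semicircular systems," *J. Funct. Anal.*, vol. 166, 1999.

[16] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[17] A. T. James, "Normal multivariate analysis and the orthogonal group," *Ann. Math. Statist.*, vol. 25, 1954.

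[18] O. Aharony, J. Marsano, S. Minwalla, K. Papadodimas, and M. Van Raamsdonk, "The Hagedorn/deconfinement phase transition in weakly coupled large N gauge theories," *Adv. Theor. Math. Phys.*, vol. 8, 2004.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[20] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[21] B. Collins and P. Śniady, "Integration with respect to the Haar measure on unitary, orthogonal and symplectic group," *Comm. Math. Phys.*, vol. 264, 2006.

[22] Z. D. Bai and Y. Q. Yin, "Convergence to the semicircle law," *Ann. Probab.*, vol. 16, 1988.

[23] H. Weyl, *The Classical Groups*, Princeton University Press, 1939.

[24] S. Dirksen, "Tail bounds via generic chaining," *Electron. J. Probab.*, vol. 20, 2015.
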